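# On the Optimal Size of Certifiably Robust Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles are a standard way to improve certified robustness, but existing analyses of the gain assume that the base models are nearly linear or take their diversity as given. We determine how much robustness $N$ *arbitrary* base models can be made to provide. Suppose that a black-box learner reaches error $\varepsilon<1/2$ on every augmentation of the data within distance $R$. We prove that the best $\ell_p$ radius that any training procedure and any aggregation rule can guarantee in dimension $d$ is
$$\Theta\big(R\,(N/d)^{1/\min(p,2)}\big).$$
For $\ell_2$, boosting followed by Gaussian smoothing is asymptotically optimal within a factor $\sqrt2$. Only sequential rounds of training count: any number of models trained in parallel obey the same limit as one. We also show that, for base models that are already robust, the gain is additive rather than multiplicative. When their radius is comparable to $R$, improving it by one percent takes $\Theta(d)$ models. This holds in $\ell_\infty$ for all methods, and in $\ell_2$ for all methods that inspect their models only near the data during training.

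## 1 Introduction

Randomized smoothing turns a classifier that is accurate under noise into one that is certifiably robust (Cohen et al., 2019). Smoothing an ensemble often gives larger certificates than smoothing one model (Yang et al., 2022; Horváth et al., 2022).

Yang et al. (2022) asked whether, and under which conditions, an ensemble is more certifiably robust than its members. They observed that independently trained members help only marginally. They also proved that diverse gradients enlarge the radius, by up to $\sqrt2$ for two orthogonal gradients, provided that the models are nearly linear on the whole perturbation ball. Deep networks need not satisfy this assumption, and a learner need not produce diverse models on request. Two questions therefore remain. *How much robustness can an ensemble of $N$ arbitrary base models be made to provide? Which way of training and combining them is optimal?*

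We study these questions in the oracle model of boosting. The only assumption on the base learner is that it is accurate on augmented data. The ensemble designer may choose the training distributions adaptively, use unlimited computation, and combine the models by any rule, with or without smoothing. Our impossibility results concern true robustness, so they apply to every certification technique.

**Technical Contributions.**

- We determine the optimal radius of an $N$-member ensemble in every $\ell_p$ norm up to constants, and asymptotically within $\sqrt2$ in $\ell_2$ (Theorem 1).
- We prove that the radius is limited by the number of sequential training rounds, however many models are trained in each round (Theorem 2).
- We prove that the multiplicative gain suggested by gradient diversity cannot be guaranteed for general robust base models (Theorems 1 and 3).
- We show that in *every* norm, local training needs $\Theta(d)$ models to reach a constant fraction of $R$ (Theorems 4 and 5).

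**Related work.** Horváth et al. (2022) explain the benefit of ensembles by variance reduction. Petrov et al. (2023) compare the Lipschitz certificates of a given ensemble with those of its members. Abernethy et al. (2021), Blum et al. (2022) and Montasser (2026) combine learners that already offer some robustness at the target radius. Here the radius itself has to be created.

The closest work reduces robust learning to standard learning. For a finite perturbation set $\mathcal U$, polylogarithmically many calls in $|\mathcal U|$ suffice (Feige et al., 2015; Montasser et al., 2020). Montasser et al. also construct sets that need $\Omega(\log|\mathcal U|)$ calls. These bounds do not determine the answer for norm balls. Ashtiani et al. (2023) allow a gap between the radii $R$ and $r$ and use smoothing and boosting. Part (a) of Theorem 5 is essentially their idea.

Blum et al. (2020) and Kumar et al. (2020) prove dimension barriers for additive-noise smoothing. Our barriers cover every protocol and quantify how adaptive training overcomes them.

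Our training method is a short combination of AdaBoost (Freund and Schapire, 1997) with known smoothing certificates (Cohen et al., 2019; Dvijotham et al., 2020). The main new content is its optimality. The reduction in Appendix A follows the random-learner method of Freund (1995), which Karbasi and Larsen (2024) also use for parallel boosting. The hidden directions in Appendix B resemble the resisting oracles of Nemirovski and Yudin (1983).

## 2 Characterizing the Optimal Ensemble Robustness

### 2.1 Preliminaries

**Notation.** We fix a norm on $\mathbb R^d$ with closed balls $B(x,r)$. Labels are $\pm1$, and $\Phi$ is the standard normal distribution function. A classifier $h$ is *$r$-correct* at $(x,y)$ if $h\equiv y$ on $B(x,r)$. Its *$r$-robust accuracy* under a distribution is the probability of this event. All maps are assumed measurable. We fix $\varepsilon\in(0,1/2)$ and put
$$\lambda=\tfrac12\ln\frac1{4\varepsilon(1-\varepsilon)}.$$

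**Definition 1 (Base Learner).** A *task* is a distribution $D$ on $\mathbb R^d\times\{\pm1\}$. An *$R$-augmentation* of $D$ is a distribution $Q$ of pairs $(z,y)$ such that, almost surely, $\|z-x\|\le R$ for some $(x,y)$ in the support of $D$. An *$(R,r_0,\varepsilon)$-base learner* for $D$ maps every $R$-augmentation $Q$ to a classifier with $r_0$-robust accuracy at least $1-\varepsilon$ under $Q$.

When $r_0=0$, the learner offers no robustness at all. Augmentations include reweighting, resampling, truncated Gaussian noise, and adversarial examples against earlier models.

**Definition 2 (Ensemble Method).** A method with $N$ members and $T$ rounds has two parts.

- The *trainer* knows $D$ and may be randomized. In each round it submits a batch of $R$-augmentations to the learner and sees the returned classifiers in full. It submits $N$ augmentations in total. It then outputs $b$ bits of advice, such as weights or hyperparameters.
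- The *protocol* is an arbitrary fixed map from the $N$ classifiers and the advice to a final classifier.

The number $b$ may be arbitrarily large, but it may not depend on $D$. A method is *$\rho$-local* if the trainer uses the returned classifiers only at points within distance $\rho$ of the support of $D$. Every method is $\infty$-local.

The condition on $b$ prevents the trainer from ignoring the learner and writing the whole task into the advice. Weighted voting, learned stacking, and smoothing before or after aggregation are all allowed. Locality never restricts the protocol.

**Definition 3 (Optimal Radius).** A method *guarantees* radius $r$ if its expected $r$-robust accuracy is at least $0.99$ for every task and every base learner. It *fails* at radius $r$ if this accuracy is at most $0.51$ for some task and base learner. We write $r^*(N)$ for the supremum of the radii guaranteed by methods with $N$ members.

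### 2.2 Robustness Limits for General Ensembles

**Theorem 1 (Optimal Radius of an Ensemble).** *Consider the $\ell_p$ norm, $1\le p\le\infty$, and let $q=\min(p,2)$. Assume that $r_0=0$ or $p=\infty$. There are $c,C,N_0>0$, depending only on $p$ and $\varepsilon$, such that for $N_0\le N\le d/2$,*
$$r_0+cR\,(N/d)^{1/q}\;\le\; r^*(N)\;\le\; r_0+CR\,(N/d)^{1/q}.$$
*If $p=2$ and $r_0=0$, then as $N\to\infty$ with $N/d\to0$,*
$$\sqrt{2\lambda}-o(1)\;\le\;\frac{r^*(N)}{R\sqrt{N/d}}\;\le\;\Phi^{-1}(1-\varepsilon)+o(1).$$
*These two constants differ by a factor of at most $\sqrt2$ for every $\varepsilon$.*

The lower bounds come from the training method of Section 3. The upper bounds follow from a stronger statement in which $N$ does not appear.

**Theorem 2 (Only Rounds Count).** *Consider any method with $T$ rounds and any number of members.*

*(a) In $\ell_p$, if $T\le d/2$, the method fails at radius $T^{1/p}r_0+4R\,(T/(\varepsilon d))^{1/q}$.*

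*(b) In $\ell_2$, fix $\theta>\Phi^{-1}(1-\varepsilon)$. If $d-T$ is sufficiently large, the method fails at radius $\sqrt T\,\big(r_0+\theta R/\sqrt{d-T}\big)$.*

The proofs are in Appendices A and B.

**Independent training.** Take $T=1$ and $r_0=0$. The limit in (b) is then asymptotically $\sigma\Phi^{-1}(1-\varepsilon)$ with $\sigma=R/\sqrt d$. This is exactly the certificate of Cohen et al. for a *single* model with error $\varepsilon$ under Gaussian noise. In the worst case, then, parallel training adds no radius, which is consistent with the marginal gains observed by Yang et al.

**Diversified gradients.** Near each data point, the hard learner returns linear classifiers with mutually orthogonal gradients. Such classifiers exhibit the $\sqrt N$ gain of gradient diversity. Theorem 1 says that no method can guarantee more. It also says that the same rate can be extracted from any base learner, with no smoothness assumption.

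### 2.3 Robustness Limits for Robust Base Models

Suppose now that $r_0>0$. In $\ell_\infty$, Theorem 1 shows that the gain is additive. In $\ell_2$, Theorem 2 leaves room for the radius $\sqrt N\,r_0$ that orthogonal linear models attain. The next result rules out such a guarantee.

**Theorem 3 (No Multiplicative Gain).**

*(a) In $\ell_2$, let $r_0>0$, $R+r_0\le\rho<\infty$, $\kappa=\rho/r_0$ and $T\le d$. Suppose that*
$$\eta:=128\,\kappa^2\sqrt{\frac Td\,\ln\frac{5d}{\varepsilon T}}\;\le\;1.$$
*Then every $\rho$-local method with $T$ rounds fails at radius $(1+\eta)r_0$.*

*(b) In $\ell_p$ with $p<\infty$, every method with $T$ rounds fails at radius $r_0+R\,\big(2/(\varepsilon\lfloor d^{1/T}\rfloor)\big)^{1/p}$.*

Suppose that $R$, $r_0$ and $\rho$ are comparable. By part (a) and Theorem 5, the optimal relative gain of a local method is between the orders $\sqrt{N/d}$ and $\sqrt{(N/d)\log(d/N)}$. Any small constant gain therefore takes $\Theta(d)$ models. By part (b), a bounded number of rounds gives no gain as $d\to\infty$, even without locality.

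The proof of (a), in Appendix C, hides one adversarial direction among exponentially many nearly orthogonal decoys. The classifiers are parities of the coordinates of a nearest lattice point. They look the same, up to sign, from both ends of the hidden direction.

### 2.4 Ensembles in General Norms

**Theorem 4 (A Limit for Every Norm).** *There is a universal constant $c>0$ such that the following holds for every norm on $\mathbb R^d$. Let $r_0=0$, $0<r\le R\le\rho<\infty$ and $K=\rho/r$. If $TK^2\ln(2K/\varepsilon)\le cd$, then every $\rho$-local method with $T$ rounds fails at radius $r$.*

For local methods with $\rho=O(R)$, no norm therefore beats the Euclidean rate by more than a logarithmic factor. Together with Theorem 5(a), this shows that $\Theta(d)$ models are necessary and sufficient for such methods to reach any fixed fraction of $R$.

## 3 Boosting before Smoothing

The method uses a test-time noise distribution $\nu$ and a reference distribution $\pi$. Let $\mu$ be $\pi$ conditioned on $B(0,R)$. For $\ell_2$, both $\nu$ and $\pi$ are the same Gaussian.

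1. For a triple $(x,y,w)$, let $E_t(x,y,w)$ be the number of models among $h_1,\dots,h_t$ that are not $r_0$-correct at $(x+w,y)$.
2. In round $t$, reweight $D\times\mu$ proportionally to $\big(\frac{1-\varepsilon}{\varepsilon}\big)^{E_{t-1}}$. Train $h_t$ on the resulting distribution of $(x+w,y)$.
3. Let $H$ be the majority vote of $h_1,\dots,h_N$. Output $z\mapsto\operatorname{sign}\mathbb E_{\xi\sim\nu}H(z+\xi)$.

Step 3 is the Ensemble-before-Smoothing strategy of Yang et al. The method is $(R+r_0)$-local and uses no advice.

**Theorem 5 (Sufficient Ensemble Size).** *With suitable $\nu$ and $\pi$, the method guarantees radius $r_0+\Delta$ in each of the following cases.*

*(a) The norm is arbitrary, $\Delta<R$, and $\lambda N\ge4d\ln\frac R{R-\Delta}+9$.*

*(b) The norm is $\ell_p$, $\Delta\le R/2$, and $\lambda N\ge C_p\,d\,(\Delta/R)^q+9$, where $C_p$ depends only on $p$.*

*(c) The norm is $\ell_2$, $N\to\infty$, $N/d\to0$, and $\Delta=(1-o(1))R\sqrt{2\lambda N/d}$ for a suitable $o(1)$ term.*

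**Discussion.** Boosting makes the probability of a wrong vote under noise exponentially small in $N$. That one probability certifies the radius. Theorem 5 counts trained models and not running time. Rejection sampling in step 2 and Monte Carlo estimation of the certificate can each take $e^{\Theta(N)}$ evaluations. The amount of labeled data need only grow linearly in $N$ (see the remark in Appendix D).

## 4 Conclusion

We determined the worst-case radius obtainable from $N$ non-robust base models in every $\ell_p$ norm, and showed that boosting followed by smoothing attains it. For robust base models, we showed that a constant relative gain can require a number of models linear in the dimension.

The limits treat the learner as a black box. They do not preclude larger gains on particular tasks, or from changing the learner's loss as Yang et al. do. We leave open the exact constant in Theorem 1, the optimal dependence on $\kappa$ in Theorem 3(a), and whether the logarithms and the locality assumption can be removed from Theorems 3(a) and 4.

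---

Appendix A reduces all impossibility results to a construction around one data point. Appendix B proves Theorem 2, and Appendix C proves Theorems 3 and 4. Appendix D proves Theorem 5 and deduces Theorem 1.

## A Reduction to a Single Data Point

We place a data point at $y\delta$, so that an attacker can reach the origin whichever label $y$ the point has. The trainer knows the data point but not $\delta$. The protocol may know $\delta$ but not $y$.

**Definition 4 (Gadget).** Let $R+r_0\le\rho\le\infty$. A *$(T,\rho,r)$-gadget* consists of a random vector $\delta$ with $\|\delta\|\le r$, random classifiers $g_1,\dots,g_T$, and random variables $\omega_1,\dots,\omega_T$. For some $\varepsilon'<\varepsilon$, all $t$ and both labels $y$, we require:

- **(G1)** The restriction of $w\mapsto g_t(y\delta+w)$ to $B(0,\rho)$ is determined by $y$ and $\omega_t$.
- **(G2)** Given any values of $\omega_1,\dots,\omega_{t-1}$ and any $w\in B(0,R)$, the conditional probability that $g_t$ is not $r_0$-correct at $(y\delta+w,y)$ is at most $\varepsilon'$.

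**Lemma 1.** *If a $(T,\rho,r)$-gadget exists, then every $\rho$-local method with $T$ rounds fails at radius $r$.*

*Proof.* Let the method have $N$ members and $b$ bits of advice. Fix $\gamma>0$ with $N\gamma/(\varepsilon-\varepsilon')^2\le0.001$.

**The task.** Fix $n$ disjoint cubes $C_1,\dots,C_n$ of side $3L$. Independently for each $i$, draw a point $x_i$ uniformly from the concentric cube $C_i'$ of side $L$, a uniform label $y_i$, and a copy $(\delta_i,g_{i,t},\omega_{i,t})$ of the gadget. Let $D$ be uniform on the pairs $(x_i,y_i)$, and put $m_i=x_i-y_i\delta_i$.

Call $i$ *interior* if both points $m_i\pm\delta_i$ lie in $C_i'$. Take $L$ so large that each $i$ is interior with probability at least $0.999$. We also require that $C_i$ always contains $B(x_i,R+r_0)$, and $B(x_i,\rho)$ when $\rho$ is finite.

**The learner.** Let $f_t(z)=g_{i,t}(z-m_i)$ on $C_i$, and let $f_t=1$ outside the cubes. Given an augmentation $Q$, call a cube *heavy* if its $Q$-mass exceeds $\gamma$. Let $f_t^Q$ equal $y_i$ on each heavy cube $C_i$ and $f_t$ elsewhere.

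The learner returns the first of $f_1^Q,\dots,f_T^Q$ whose $r_0$-robust accuracy under $Q$ is at least $1-\varepsilon$. If there is none, it returns a classifier equal to $y_i$ on every $C_i$. This is a valid base learner for every outcome of the random choices.

**Round $t$ uses only $f_1,\dots,f_t$.** Stop the run if, in some round $t$, a submitted $Q$ gives $f_t^Q$ an $r_0$-robust error above $\varepsilon$. Condition on $D$, the trainer's coins, and all $\omega_{i,t'}$ with $t'<t$. By (G1), locality and induction, these determine whether the run reaches round $t$ and which distributions it then submits.

Fix one such $Q$, and let $Q_i$ be the mass of $C_i$. The error of $f_t^Q$ is a sum of conditionally independent contributions from the cubes that are not heavy. The $i$th contribution lies in $[0,Q_i]$ and has mean at most $\varepsilon'Q_i$ by (G2). The sum thus has mean at most $\varepsilon'$ and variance at most $\sum_{Q_i\le\gamma}Q_i^2\le\gamma$. By Chebyshev's inequality and a union bound, the run is stopped with probability at most $0.001$.

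**The protocol cannot recover the labels.** Let $W=(m_i,\delta_i,g_{i,1},\dots,g_{i,T})_{i\le n}$. If the run is not stopped, the final classifier $F$ is determined by $W$ and a *record*. The record lists the advice and, for each returned model, its index $t$ and its heavy cubes with their labels. The number of possible records is at most
$$\mathcal N=2^b\big(T(2n+1)^{\lceil1/\gamma\rceil}\big)^N.$$

Given the gadget, the density of $(m_i,y_i)$ is proportional to $\mathbf 1[m_i+y_i\delta_i\in C_i']$. Given $W$, the labels at interior indices are therefore independent and uniform. Each record fixes all the values $F(m_i)$. By Hoeffding's maximal inequality, the expected maximum over records of the number of interior $i$ with $F(m_i)=y_i$ is at most $n/2+\sqrt{(n\ln\mathcal N)/2}$.

Since $m_i\in B(x_i,r)$, being $r$-correct at $(x_i,y_i)$ requires $F(m_i)=y_i$. The expected $r$-robust accuracy is therefore at most
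$$0.502+\sqrt{\ln\mathcal N/(2n)}.$$
As $\ln\mathcal N=O(\ln n)$, this is below $0.51$ for large $n$. Some fixed task and learner achieve at most this average. ∎

## B Proof of Theorem 2

**Lemma 2 (Linear Gadget).** *Let $u_1,\dots,u_T$ be random, nonzero, mutually orthogonal vectors. Suppose that for some $a>0$ and $\varepsilon'<\varepsilon$,*
$$\Pr[\langle u_t,w\rangle\ge a\mid u_1,\dots,u_{t-1}]\le\varepsilon'\qquad\text{for all $t$ and all }w\in B(0,R).$$
*Write $\|\cdot\|_*$ for the dual norm, and put*
$$\delta=\sum_{t=1}^T\big(a+r_0\|u_t\|_*\big)\frac{u_t}{\|u_t\|_2^2}.$$
*If $\|\delta\|\le r$ always holds, then a $(T,\infty,r)$-gadget exists.*

*Proof.* Take $g_t(z)=\operatorname{sign}\langle u_t,z\rangle$ and $\omega_t=u_t$. By orthogonality,
$$y\langle u_t,y\delta+w\rangle=a+r_0\|u_t\|_*+y\langle u_t,w\rangle,$$
which gives (G1). Moving $w$ by at most $r_0$ lowers this quantity by at most $r_0\|u_t\|_*$. Hence $g_t$ is $r_0$-correct unless $\langle u_t,-yw\rangle\ge a$, which gives (G2). ∎

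*Proof of Theorem 2.* We apply Lemmas 1 and 2 in three cases.

**Part (a), $p\le2$.** Let $u_t$ be a uniformly random standard basis vector not used before. At least $d/2$ such vectors remain, and at most $(R/a)^p$ coordinates of $w$ are at least $a$. Thus $a=R(4/(\varepsilon d))^{1/p}$ gives $\varepsilon'=\varepsilon/2$, and
$$\|\delta\|_p=T^{1/p}(r_0+a)\le T^{1/p}r_0+4R\,(T/(\varepsilon d))^{1/p}.$$

**Part (a), $p\ge2$.** Let $k=\lfloor d/(2T)\rfloor\ge d/(4T)$. Let $u_t$ have independent uniform signs on a uniformly random set of $k$ unused coordinates, and zeros elsewhere. At least $d/2$ coordinates are unused, so conditionally on the past,
$$\mathbb E\langle u_t,w\rangle^2\le\frac{2k}d\|w\|_2^2\le2kR^2d^{-2/p}.$$
By Chebyshev's inequality, $a=2Rd^{-1/p}\sqrt{k/\varepsilon}$ gives $\varepsilon'=\varepsilon/2$. The vector $\delta$ has $Tk\le d$ nonzero entries, each of size $a/k+r_0k^{-1/p}$. Therefore
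$$\|\delta\|_p\le T^{1/p}r_0+\frac{2R}{\sqrt{\varepsilon k}}\le T^{1/p}r_0+4R\sqrt{\frac T{\varepsilon d}}.$$

**Part (b).** Let $u_t$ be a uniformly random unit vector orthogonal to $u_1,\dots,u_{t-1}$, and let $a=\theta R/\sqrt{d-T}$. Put $d'=d-t+1$, and let $U$ be uniform on the unit sphere of $\mathbb R^{d'}$. The probability in Lemma 2 is at most $\Pr[\sqrt{d'}\,U_1\ge\theta]$. As $d'\to\infty$, this tends to $1-\Phi(\theta)<\varepsilon$. Finally, $\|\delta\|_2=\sqrt T(r_0+a)$. ∎

## C Proofs of Theorems 3 and 4

### C.1 The Parity Gadget

Let $J$ and $s$ be positive integers, and let $M=J^T$. Let $A$ be a $d\times M$ matrix whose columns $a_j$ have norm at most one and are indexed by the strings $j\in[J]^T$. Write $\mathbf e_j$ for the standard basis of $\mathbb Z^M$, and put
$$V=\{v\in\mathbb Z^M:\|v\|_1\le s\}.$$
For $w\in\mathbb R^d$, let $\varphi(w)$ be the lexicographically first minimizer of $\|w-2rAv\|$ over $v\in V$.

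**Lemma 3 (Parity Gadget).** *Let $R+r_0\le\rho<\infty$, and assume the following.*

1. *Every $v\in\mathbb Z^M$ with $\|v\|_1\in\{s,s+1\}$ satisfies $\|Av\|>\rho/r$.*
2. *For each $w\in B(0,R)$, at most $\varepsilon J/2$ indices $j$ have $\varphi_j\ne0$ somewhere on $B(w,r_0)$.*

*Then a $(T,\rho,r)$-gadget exists.*

*Proof.* We first show that
$$\varphi(w-2ra_j)=\varphi(w)-\mathbf e_j\qquad\text{whenever }\|w\|\le\rho. \tag{1}$$
The lexicographic order is translation invariant. So $\varphi(w-2ra_j)+\mathbf e_j$ is the first minimizer of $v\mapsto\|w-2rAv\|$ over $V+\mathbf e_j$.

Both $V$ and $V+\mathbf e_j$ contain $\{\|v\|_1\le s-1\}$ and are contained in $\{\|v\|_1\le s+1\}$. A minimizer over either set does at least as well as $v=0$, so it satisfies $\|2rAv\|\le2\rho$. By assumption 1, it has $\|v\|_1\le s-1$. The two sets thus have the same minimizers, which proves (1).

Draw $j^*$ uniformly from $[J]^T$. Let $\omega_t$ be its prefix of length $t$, and let $S_t$ be the set of strings with this prefix. Define
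$$\delta=ra_{j^*},\qquad\chi_t(v)=(-1)^{\sum_{j\in S_t}v_j},\qquad g_t(z)=\chi_t(\varphi(z-\delta)).$$
Since $j^*\in S_t$, equation (1) gives
$$g_t(y\delta+w)=y\,\chi_t(\varphi(w))\qquad\text{for }\|w\|\le\rho.$$
This is (G1).

It also shows that $g_t$ is $r_0$-correct at $(y\delta+w,y)$ unless $S_t$ contains one of the indices in assumption 2. Given the earlier prefixes, each index lies in $S_t$ with probability at most $1/J$. A union bound gives (G2) with $\varepsilon'=\varepsilon/2$. ∎

### C.2 Proof of Theorem 3

**Part (a).** Set
$$k=\lceil d/T\rceil,\qquad J=\lceil2k/\varepsilon\rceil,\qquad s=\lceil2\kappa^2\rceil,\qquad\tau=\frac\eta{16\kappa^2},\qquad r=(1+\eta)r_0.$$
Then $4\le J\le5d/(\varepsilon T)$, so $\tau^2d\ge64\ln M$. Also $s\le3\kappa^2$, $\tau(s+1)\le1/4$ and $r\le2r_0$.

We claim that there are unit vectors $a_j$ with the following two properties.

- **(P1)** $|\langle a_i,a_j\rangle|\le\tau$ whenever $i\ne j$.
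- **(P2)** For every $w$, fewer than $k$ indices $j$ satisfy $|\langle w,a_j\rangle|>\tau\|w\|_2$.

Draw the $a_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, (P1) fails with probability at most $M^2e^{-\tau^2d/2}\le M^{-30}$.

If (P2) fails, some signed sum of $k$ distinct columns has norm greater than $\tau k$. This sum has inner product greater than $\tau k/2$ with a point of a fixed $\frac12$-net of the unit sphere, of size at most $5^d$. For a given sum and net point, Hoeffding's inequality bounds the probability of this by $e^{-\tau^2kd/8}\le M^{-8k}$. Since $M^k\ge4^d$, the total probability is at most
$$(2M)^k\,5^d\,M^{-8k}\le M^{-4k}.$$
This proves the claim.

We now check the two assumptions of Lemma 3. Integer vectors satisfy $\|v\|_2^2\ge\|v\|_1$. If $\|v\|_1\in\{s,s+1\}$, then (P1) gives
$$\|Av\|_2^2\ge\|v\|_2^2-\tau\|v\|_1^2\ge\tfrac34s>\kappa^2\ge(\rho/r)^2.$$
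This is assumption 1.

For assumption 2, let $\|w\|_2\le R$, $w'\in B(w,r_0)$ and $v=\varphi(w')$. Suppose that $v_j\ne0$, and let $\iota=\operatorname{sign}v_j$ and $v'=v-\iota\mathbf e_j\in V$. Since $v$ does at least as well as $v'$, expanding the squared distances gives
$$\iota\,\langle w'-2rAv',a_j\rangle\ge r.$$
We have $\iota v_j'\ge0$, so (P1) gives $\iota\langle Av',a_j\rangle\ge-\tau s$. Therefore
$$|\langle w,a_j\rangle|\ge r-r_0-2r\tau s\ge16\tau\kappa^2r_0-12\tau\kappa^2r_0>\tau R.$$
This condition on $j$ does not involve $w'$. By (P2), it holds for fewer than $k\le\varepsilon J/2$ indices. Lemmas 3 and 1 finish the proof.

**Part (b).** Let $J=\lfloor d^{1/T}\rfloor$, $\Delta=R(2/(\varepsilon J))^{1/p}$ and $r=r_0+\Delta$. Identify $[J]^T$ with a set of coordinates of $\mathbb R^d$, and let the $a_j$ be the corresponding basis vectors. Replace the decoder by coordinate rounding:
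$$\varphi_j(w)=\lfloor w_j/(2r)+1/2\rfloor.$$
Now (1) holds for every $w$. Moreover, $\varphi_j$ vanishes on $B(w,r_0)$ unless $|w_j|\ge\Delta$. For $w\in B(0,R)$, this happens for at most $(R/\Delta)^p=\varepsilon J/2$ indices. The construction in Lemma 3 therefore gives a $(T,\infty,r)$-gadget, and Lemma 1 applies. ∎

### C.3 Proof of Theorem 4

We use the following inequality of Bobkov and Chistyakov (2014). Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$ with bounded densities, and let $\mathsf m(X)$ denote the essential supremum of the density of $X$. Then
$$\mathsf m(X_1+\dots+X_n)^{-2/d}\ge\frac1e\sum_i\mathsf m(X_i)^{-2/d}.$$

Set $s=\lceil e^3K^2\rceil$ and $J=\lceil2s/\varepsilon\rceil$. Draw the $a_j$ independently and uniformly from $B(0,1)$. For $v\ne0$, the inequality bounds the density of $Av$ by $(e/\|v\|_2^2)^{d/2}/\operatorname{vol}B(0,1)$. An integer vector with $\|v\|_1\ge s$ therefore satisfies
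$$\Pr[\|Av\|\le K]\le(eK^2/s)^{d/2}\le e^{-d}.$$

There are at most $(2M+1)^{s+1}$ integer vectors with $\|v\|_1\le s+1$. The logarithm of this count is $O(TK^2\ln(2K/\varepsilon))$, which is less than $d$ when $c$ is small enough. Hence some $A$ satisfies assumption 1 of Lemma 3.

Assumption 2 holds because $r_0=0$ and $\varphi(w)$ has at most $s\le\varepsilon J/2$ nonzero entries. Lemmas 3 and 1 finish the proof. ∎

## D Proofs of Theorems 5 and 1

### D.1 From Boosting to a Certificate

For an example $(x,y)$, define its *bad set*
$$\mathcal E=\{w\in B(0,R):E_N(x,y,w)\ge N/2\}.$$
Let $\nu_v$ be the law of $v+\xi$, where $\xi\sim\nu$.

**Lemma 4.** *With probability at least $0.99$ over $(x,y)\sim D$, we have $\pi(\mathcal E)\le100e^{-\lambda N}$. The output classifier is $(r_0+\Delta)$-correct at $(x,y)$ if, for all $\|v\|\le\Delta$,*
$$\nu_v\big(\mathbb R^d\setminus B(0,R)\big)\le\tfrac14\qquad\text{and}\qquad\nu_v(\mathcal E)<\tfrac14. \tag{2}$$

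*Proof.* Put $\beta=(1-\varepsilon)/\varepsilon$ and $Z_t=\mathbb E_{D\times\mu}\beta^{E_t}$. The learner's guarantee gives
$$Z_t\le(1+(\beta-1)\varepsilon)Z_{t-1}=2(1-\varepsilon)Z_{t-1}.$$
Hence $\mathbb E_D\,\mu(\mathcal E)\le\beta^{-N/2}Z_N\le e^{-\lambda N}$. The first claim follows from Markov's inequality and $\pi(\mathcal E)\le\mu(\mathcal E)$.

Write a point of $B(x,r_0+\Delta)$ as $z=x+v+v'$, with $\|v\|\le\Delta$ and $\|v'\|\le r_0$. If $v+\xi\in B(0,R)\setminus\mathcal E$, a strict majority of the models is $r_0$-correct at $(x+v+\xi,y)$. In that case $H(z+\xi)=y$. Under (2), this has probability greater than $1/2$. ∎

The data-processing inequality gives
$$\mathrm{KL}(\nu_v\|\pi)\ge\nu_v(\mathcal E)\ln\frac1{\pi(\mathcal E)}-\ln2.$$
Whenever $\pi(\mathcal E)\le100e^{-\lambda N}$, the second condition in (2) therefore follows from
$$\lambda N\ge4\,\mathrm{KL}(\nu_v\|\pi)+9. \tag{3}$$

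### D.2 Proof of Theorem 5

**Part (a).** Let $\nu$ be uniform on $B(0,R-\Delta)$ and $\pi$ uniform on $B(0,R)$. Then $\nu_v$ is supported in $B(0,R)$, and $\mathrm{KL}(\nu_v\|\pi)=d\ln\frac R{R-\Delta}$. Apply (3).

**Part (b).** Each choice below has $\Pr[\|\xi\|_p>R/2]\le1/4$, which gives the first condition in (2). By (3), it remains to bound the divergence.

*Case $1\le p\le2$.* Let $\nu=\pi$ have density proportional to $\exp(-\|\xi\|_p^p/\sigma^p)$, with $\sigma=R/(8d^{1/p})$. Then $\mathbb E\|\xi\|_p^p=d\sigma^p/p$, so $\mathbb E\|\xi\|_p\le R/8$. By symmetry and the inequality $|\xi_i+v_i|^p+|\xi_i-v_i|^p\le2|\xi_i|^p+2|v_i|^p$,
$$\mathrm{KL}(\nu_v\|\pi)\le\|v\|_p^p/\sigma^p\le64\,d\,(\Delta/R)^p.$$

*Case $2\le p<\infty$.* Let $\nu=\pi$ be the centered Gaussian with covariance $\sigma^2I$, where $\sigma=R/(8\sqrt p\,d^{1/p})$. Again $\mathbb E\|\xi\|_p\le R/8$. Since $\|v\|_2\le d^{1/2-1/p}\Delta$,
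$$\mathrm{KL}(\nu_v\|\pi)=\|v\|_2^2/(2\sigma^2)\le32p\,d\,(\Delta/R)^2.$$

*Case $p=\infty$.* Rescale so that $R=2$ and $\Delta\le1$. Let $\psi(t)=\cos(\pi t/2)$ on $[-1,1]$, and $\psi=0$ elsewhere. This function is $2$-Lipschitz, and $\int\psi^2=1$. Put $g=\psi^2+\Delta^2$ on $[-2,2]$. Take product measures, with coordinate density $\psi^2$ for the noise and $g/(1+4\Delta^2)$ for the reference distribution.

For $|a|\le\Delta$, the shifted density $f=\psi(\cdot-a)^2$ satisfies, on $[-2,2]$,
$$|f-g|\le4\Delta\psi+5\Delta^2\le\Delta\sqrt{41g}.$$
Since $\int g\ge1$, it follows that
$$\int f^2/g\le1+\int(f-g)^2/g\le1+164\Delta^2.$$
By Jensen's inequality, the divergence in each coordinate is at most
$$\ln(1+4\Delta^2)+\ln\int f^2/g\le168\Delta^2.$$
In the original scale, the total is at most $672\,d\,(\Delta/R)^2$.

**Part (c).** Put
$$\zeta=-\Phi^{-1}(100e^{-\lambda N})-1=(1-o(1))\sqrt{2\lambda N},\qquad\sigma=\frac R{\sqrt d+2+\zeta},\qquad\Delta=\sigma\zeta.$$
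Then $\Delta=(1-o(1))R\sqrt{2\lambda N/d}$. Let $\nu=\pi$ be the centered Gaussian with covariance $\sigma^2I$.

Gaussian concentration gives $\Pr[\|\xi\|_2>R-\Delta]\le e^{-2}<1/4$. When $\pi(\mathcal E)\le100e^{-\lambda N}$, the Neyman–Pearson bound of Cohen et al. (2019) gives
$$\nu_v(\mathcal E)\le\Phi\big(\Phi^{-1}(\pi(\mathcal E))+\|v\|_2/\sigma\big)\le\Phi(-1)<\tfrac14.$$
Thus (2) holds. ∎

**Remark (labeled data).** Suppose that the learner needs $m$ samples per call. Run the method with $\beta=2$, and normalize the weights separately for each $(x,y)$. One fresh example from $D$ then yields one training sample, so $Nm$ examples suffice.

Let $e_t(x,y)$ be the conditional error in round $t$. By Markov's inequality, $\sum_te_t\le N/4$ on a fraction at least $1-4\varepsilon$ of $D$. On that set,
$$\mu(\mathcal E)\le2^{-N/2}\prod_t(1+e_t)\le e^{-N/11}.$$
This variant therefore attains the radii of Theorem 5 with $\lambda$ replaced by $1/11$, at robust accuracy $1-4\varepsilon$.

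### D.3 Proof of Theorem 1

A method with $N$ members needs at most $N$ rounds. The upper bounds are therefore Theorem 2 with $T=N$.

For the first lower bound, take $N_0=18/\lambda$ and apply Theorem 5(b) with
$$\Delta=R\min\Big\{\tfrac12,\ \big(\lambda N/(2C_pd)\big)^{1/q}\Big\}.$$
The asymptotic lower bound is Theorem 5(c).

It remains to compare the two constants. Let $t=\Phi^{-1}(1-\varepsilon)$. The square $[-t,t]^2$ has standard Gaussian measure $(1-2\varepsilon)^2$. It contains the disc of radius $t$, whose measure is $1-e^{-t^2/2}$. Hence $4\varepsilon(1-\varepsilon)\le e^{-t^2/2}$, which is equivalent to $t\le\sqrt2\cdot\sqrt{2\lambda}$. ∎
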